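# Isoperimetric Shapes of Coupled-Spline Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse contour models penalize the total variation of the $\alpha$th derivative of a closed planar curve, measured in a norm that couples the coordinates. We ask which curve encloses a given area at the least cost. For $\alpha=0$, the answer is Wulff's theorem. We prove that, for every norm and every integer $\alpha\ge1$, the optimal curve is again unique and convex. The sharp constants form a decreasing sequence of affine invariants of the Wulff shape. It starts at the area, passes through Bárány's maximal affine perimeter (cubed and normalized), and converges exponentially to the area of the John ellipse. For the rotation-invariant regularizer, the optimum is always a circle. For the TV-$\ell_p$ regularizer, it is a spline with four knots as soon as $|2/p-1|\ge9^{1-\alpha}$.

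**Index Terms**—Total variation, splines, isoperimetric inequality, Wulff shape.

## I. Introduction

Every regularizer favors some shapes over others. Anisotropic total variation (TV) of images favors the Wulff shape, which has the least perimeter for its area [2]–[4]. Minimizers of a regularizer at fixed size are called ground states, and they are a standard means of describing its bias [5]. Lloréns Jover, Debarre, Aziznejad, and Unser [1] fit closed contours by penalizing a mixed TV-$\ell_p$ norm of $\mathrm D^{\alpha+1}r$. They show that only $p=2$ is rotation invariant (RI-TV), and that this choice yields spline solutions of degree $\alpha$. We determine the ground states of these regularizers, with size measured by enclosed area.

Two lines of earlier work are relevant. The first concerns isoperimetric inequalities of higher order. The Fourier method of Hurwitz [6] has been extended to derivatives of any order [7], [8], and curvature energies have been minimized at fixed area [9]. These results are Euclidean, and those of arbitrary order rely on $L_2$ norms, which Parseval's identity diagonalizes. A TV norm admits no such diagonalization. It also depends on the parametrization when $\alpha\ge1$, so that the usual rearrangements of sets do not apply.

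The second line concerns extremal subsets of a convex body. John [10] studied the largest inscribed ellipse. Bárány [11] proved that there is a unique convex subset of maximal affine perimeter, and that it is the limit shape of convex lattice polygons; see [12] for generalizations. Petty [13] introduced the related geominimal surface area. We find that all these objects belong to one family, indexed by the degree of the spline.

We make three contributions. First, we prove a Wulff theorem for every order and every planar norm. To our knowledge, this was known only for $\alpha=0$. Second, we show that the sharp constants decrease with $\alpha$, and we identify the constant for $\alpha=1$ and the limit. Third, we compute the ground states of TV-$\ell_p$ for $p=2$ and for all $p$ outside an exponentially small neighborhood of $2$.

Section II contains the formulation and the main theorem. Section III treats the constants, Section IV the TV-$\ell_p$ norms, and Section V hybrid models. The longer proofs are in the appendices.

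## II. Continuous-Domain Formulation

We identify $\mathbb R^2$ with $\mathbb C$ and write $u\cdot v=\mathrm{Re}(\bar uv)$ and $u\times v=\mathrm{Im}(\bar uv)$. A convex body $G$ has area $|G|$, support function $h_G$, and polar $G^\circ$. Curves are defined on $\mathbb T=\mathbb R/2\pi\mathbb Z$ unless another period is stated.

### A. Cost and Area

Let $N$ be a norm on the plane. Its Wulff shape is the symmetric convex body
$$W=\{w:\ w\times v\le N(v)\text{ for all }v\},$$
so that $N(iv)=h_W(v)$. Let $\mathrm L=\mathrm D^{\alpha+1}$. For a curve $r$ such that $\mathrm Lr$ is a finite measure, we set
$$\|\mathrm Lr\|_{\mathrm{TV}\text{-}N}=\int_{\mathbb T}N\Big(\frac{\mathrm d\,\mathrm Lr}{\mathrm d|\mathrm Lr|}\Big)\mathrm d|\mathrm Lr|,\qquad A(r)=\frac12\int_{\mathbb T}r\times r'\,\mathrm dt.$$
For $N=\ell_p$, this is the TV-$\ell_p$ norm of [1]. For $p=2$, it is the RI-TV norm $\mathcal R(\mathrm Lr)$. The area $A$ is signed, and self-intersections are allowed.

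**Definition 1.** The isoperimetric constant of degree $\alpha$ is
$$c_\alpha(W)=\inf_{A(r)>0}\frac{\|\mathrm Lr\|^2_{\mathrm{TV}\text{-}N}}{4A(r)}.\tag{1}$$
A minimizer is a *ground state*. We call it *unique* if it is unique up to translation, dilation, and shift of the parameter. It is *centered* if its mean is zero.

The constant $c_\alpha(W)$ increases with $W$. A linear map $\mathbf T$ with $\det\mathbf T>0$ sends the ground states of $W$ to those of $\mathbf TW$, and
$$c_\alpha(\mathbf TW)=\det\mathbf T\;c_\alpha(W).\tag{2}$$

We use three classical facts.

* **Wulff's inequality** [2], [3]. If a convex body $C$ contains $0$ in its interior and $r$ is a closed Lipschitz curve, then $\big(\int\max_{w\in C}w\times r'\,\mathrm dt\big)^2\ge4|C|A(r)$. When $A(r)>0$, equality holds exactly if $r$ runs once, counterclockwise, around a translated dilate of $C$. (For self-intersecting curves, apply the statement for sets to the level sets of the winding number.) Accordingly, $c_0(W)=|W|$.
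* **John's theorem** [10]. The body $W$ contains a unique ellipse $E$ of largest area, and $W\subseteq\sqrt2E$.
* **Blaschke's inequality** [14, Sec. 10.5]. Let $\mathrm{ap}(S)=\int_{\partial S}\kappa^{1/3}$ be the affine perimeter of a convex body $S$, where the curvature $\kappa$ is defined almost everywhere. Then $\mathrm{ap}(S)^3\le8\pi^2|S|$, with equality only for ellipses.

### B. Ground States

**Theorem 1.** *For every norm $N$ and every integer $\alpha\ge1$, a ground state exists and is unique. It is a simple convex curve which, once centered, satisfies $r(t+\pi)=-r(t)$. If the unit ball of $N$ is a polygon with $K$ sides, then the ground state is a spline of degree $\alpha$ with at most $K$ knots.*

**Corollary 1.** *Every $M$-periodic curve satisfies*
$$4\pi|A(r)|\le\Big(\frac M{2\pi}\Big)^{2\alpha}\mathcal R(\mathrm D^{\alpha+1}r)^2.\tag{3}$$
*The only nonconstant curves that achieve equality are circles traversed once at constant speed.*

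Both statements are proved in Appendix C. One cannot obtain (3) by bounding the length in the classical isoperimetric inequality. Indeed, for $M=2\pi$, a segment traversed back and forth at unit speed has length $2\pi$, whereas $\mathcal R(\mathrm D^2r)=4$.

### C. Certificates

Let $s=2\alpha+1$ and write $\mathrm Lr=i\mu$, where $\mu$ is a complex measure of zero mean. We use the notation
$$\hat\mu(j)=\frac1{2\pi}\int e^{-ijt}\mathrm d\mu,\qquad\|\mu\|=\frac{|\mu|(\mathbb T)}{2\pi},\qquad\langle f,\mu\rangle=\frac1{2\pi}\int f\cdot\mathrm d\mu.$$
The cost of $r$ is $2\pi H(\mu)$ and its area is $\pi Q(\mu)$, where
$$H(\mu)=\frac1{2\pi}\int h_W\Big(\frac{\mathrm d\mu}{\mathrm d|\mu|}\Big)\mathrm d|\mu|,\qquad Q(\mu)=Q_s(\mu)=\sum_{j\ne0}\frac{|\hat\mu(j)|^2}{j^s}.$$
Hence $c_\alpha(W)=\pi\inf_{Q>0}H^2/Q$. Since $s$ is odd, the form $Q$ is indefinite and the problem is not convex.

**Definition 2.** A measure $\mu$ is *odd* if $\hat\mu(j)=0$ for all even $j$. It is *normalized* if $\hat\mu(1)=1$ and $\hat\mu(-1)=0$. Its *certificate* is the curve
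$$\eta(t)=\sum_{j\ne0}\hat\mu(j)\,j^{-s}e^{ijt}.$$
A nonzero odd measure is *critical* for $W$ if $\eta(\mathbb T)\subseteq W$ and $H(\mu)=Q(\mu)$.

The centered curve associated with $\mu$ is $r=(-1)^\alpha\mathrm D^\alpha\eta$, and $Q(\mu)=\langle\eta,\mu\rangle$. A critical measure with direction $v=\mathrm d\mu/\mathrm d|\mu|$ therefore satisfies
$$\eta(t)\cdot v(t)=h_W(v(t))\quad\text{for }|\mu|\text{-almost every }t.\tag{4}$$
In particular, knots occur only where $\eta$ touches $\partial W$. The central step of the paper is that this first-order condition certifies global optimality.

**Proposition 1.** *Let $\alpha\ge2$.*

1. *For every $W$, some image $\mathbf TW$ with $\det\mathbf T>0$ has a normalized critical measure $\mu_0$ with $\|\mu_0\|\le4$.*
2. *If $\mu_0$ is a normalized critical measure for $W$ with $\|\mu_0\|\le4$, then it defines the unique ground state, and $c_\alpha(W)=\pi Q(\mu_0)$.*

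Item 2 allows all competitors, including nonsymmetric ones. The proof, in Appendix A, splits a competitor into components along and across the normal to $\eta$. A commutator estimate controls the former, while the curvature of $\eta$ penalizes the latter.

## III. Sharp Constants

### A. Degree One

Let $G$ be a convex body with $0$ in its interior. We write $\mathrm{per}_N(G)$ for its perimeter in the norm $N$. We also let $G^\perp=\{w:w\times u\le1\text{ for all }u\in G\}$, which is $G^\circ$ turned by a right angle.

**Theorem 2.** *For every norm,*
$$c_1(W)=\frac1{4\pi^2}\min_G\ \mathrm{per}_N(G)^2\,|G^\circ|=\frac1{8\pi^2}\max_{S\subseteq W\text{ convex}}\mathrm{ap}(S)^3.\tag{5}$$
*The unique ground state is the boundary of $G^\perp$, for the minimizing $G$, traversed with $r\times r'$ constant. It is also the velocity curve of the boundary of the maximizing $S$, traversed at constant affine speed.*

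The proof is in Appendix B. The minimum in (5) is Petty's problem [13], and the maximum is Bárány's [11]. That the former dominates the latter follows from an inequality of Petty, and we claim no priority for their equality. The new point is that they solve (1).

### B. From the Wulff Shape to the John Ellipse

**Theorem 3.** *Let $E$ be the John ellipse of $W$. If $W=E$, then $c_\alpha(W)=|W|$ for all $\alpha$. Otherwise,*
$$|W|=c_0(W)>c_1(W)>c_2(W)>\cdots>|E|.\tag{6}$$
*For $\alpha\ge2$, we have $c_\alpha(W)\le(1+2\cdot9^{-\alpha})|E|$. The centered ground states of area $c_\alpha(W)$ converge to $\partial E$ in the Hausdorff distance.*

The proof is in Appendix D. By (5), the first inequality in (6) is a form of the affine isoperimetric inequality. The others are its analogues of higher order.

## IV. Application to the TV-$\ell_p$ Norms

Let $\Lambda_\alpha=\sum_{k\ge0}(-1)^k(2k+1)^{-(2\alpha+1)}$.

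**Theorem 4.** *Let $N=\ell_p$ and $\alpha\ge1$, and assume that $|2/p-1|\ge9^{1-\alpha}$. Then the ground state is the spline with four equispaced knots given by*
$$\mathrm Lr=z\sum_{k=0}^3i^k\delta_{k\pi/2},\tag{7}$$
*where $z=1$ if $p<2$ and $z=e^{i\pi/4}$ if $p>2$. Moreover,*
$$c_\alpha(W)=\min\{1,2^{2/p-1}\}\,\pi/\Lambda_\alpha.$$
*If instead $0<|2/p-1|\le9^{-\alpha}/4$, then (7) is not a ground state.*

The proof is in Appendix E. For cubic splines, the ground state has four knots whenever $p\le81/41$ or $p\ge81/40$. At $p=2$, it is not a spline at all. Table I lists the constants for $p=1$. Since $1/\Lambda_\alpha-1\sim9^{-\alpha}/3$, the rate in Theorem 3 is optimal.

**Table I.** Isoperimetric constants of TV-$\ell_1$.

| $\alpha$ | $0$ | $1$ | $2$ | $3$ | $\infty$ |
|---|---|---|---|---|---|
| $c_\alpha$ | $4$ | $32/\pi^2$ | $1536/(5\pi^4)$ | $184320/(61\pi^6)$ | $\pi$ |
| Value | $4$ | $3.2423$ | $3.1537$ | $3.1430$ | $3.1416$ |

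## V. Extension to Hybrid Contours

The hybrid model of [1] assigns to $r=r_1+r_2$ the cost
$$J=\lambda_1\mathcal R(\mathrm D^{\alpha_1+1}r_1)+\lambda_2\mathcal R(\mathrm D^{\alpha_2+1}r_2),\qquad\alpha_1<\alpha_2.$$
When size is measured by a norm, such an infimal convolution inherits a ground state from one of its terms [5, Sec. 8.5]. This fails for the area.

**Proposition 2.** *If $\lambda_1/\lambda_2$ is close enough to $1$, then some hybrid curve has a smaller ratio $J^2/(4A)$ than every curve of positive area with a single component.*

*Proof.* By Corollary 1, the best ratio with one component is $\pi\min\{\lambda_1,\lambda_2\}^2$. Let $\epsilon_1=(-1)^{\alpha_1+1}$, $\epsilon_2=(-1)^{\alpha_2}$, and
$$r_k=\tfrac12e^{it}+\tfrac{\epsilon_k}4\big(3^{-\alpha_k-1}e^{3it}+(-1)^{\alpha_k+1}e^{-it}\big).$$
Then $|\mathrm D^{\alpha_k+1}r_k|=(1+\epsilon_k\cos2t)/2$, so that $J=\pi(\lambda_1+\lambda_2)$. The terms in $e^{-it}$ cancel in the sum, which equals $e^{it}+ce^{3it}$ with $c\ne0$. The ratio is $\pi(\lambda_1+\lambda_2)^2/(4+12c^2)$, and the claim follows. ∎

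## VI. Conclusion

Each single-order coupled-spline regularizer has a unique cheapest way of enclosing area. As the degree grows, the optimal shape passes from the Wulff shape to its John ellipse, and the sharp constant decreases. Among the TV-$\ell_p$ norms, the rotation-invariant one favors the circle, while an exponentially small anisotropy is enough to favor four knots. We have not determined the ground states of the hybrid model.

## Appendix A: Proof of Proposition 1

We write $\sigma_k=\sum_{j=3,5,7,\dots}j^{-k}$ and use the bounds
$$\sigma_2<0.25,\qquad\sigma_3<0.0519,\qquad\sigma_4<0.0147,\qquad\sigma_5<0.0046.$$
We first construct a critical measure and describe its certificate. We then prove the commutator estimate and deduce optimality.

### A. Existence of a Critical Measure

**Lemma 1.** *Let $\alpha\ge1$. The ratio $Q/H^2$ attains a positive maximum over the nonzero measures of zero mean, and also over the nonzero odd measures. A maximizer among odd measures that satisfies $H=Q$ is critical.*

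*Proof.* In either class, the set $\{H\le1\}$ is weak\*-compact. The form $Q$ is weak\*-continuous on it because $\sum|j|^{-s}<\infty$, and $Q(e^{it})=1$. This gives existence.

Let $\mu$ be an odd maximizer with $H(\mu)=Q(\mu)=q_0$. For odd $\xi$ and $\epsilon>0$,
$$q_0+2\epsilon\langle\eta,\xi\rangle+\epsilon^2Q(\xi)=Q(\mu+\epsilon\xi)\le(q_0+\epsilon H(\xi))^2/q_0.$$
Hence $\langle\eta,\xi\rangle\le H(\xi)$. The choice $\xi=v(\delta_t-\delta_{t+\pi})$ gives $\eta(t)\cdot v\le h_W(v)$ for all $v$, so that $\eta(t)\in W$. ∎

*Proof of Item 1.* By (2), we may assume that the John ellipse is the unit disk, so that $\|\mu\|\le H(\mu)\le\sqrt2\|\mu\|$. Let $\mu$ be an odd maximizer with $H(\mu)=1$. Then $\|\mu\|\le1$, and comparison with $e^{it}$ gives $Q(\mu)\ge1/2$.

Put $x=|\hat\mu(1)|\le1$ and $y=|\hat\mu(-1)|$. We have $x^2-y^2\ge1/2-\sigma_5>0.495$. Thus $y<0.72$ and $x-y>1/4$. The real-linear map $\mathbf Sz=\hat\mu(1)z+\hat\mu(-1)\bar z$ has positive determinant, and its smallest singular value is $x-y$. Therefore $\mu_0=\mathbf S^{-1}\mu$ is normalized and $\|\mu_0\|\le4$.

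This measure is an odd maximizer for a linear image of $W$. We dilate that image so that $H(\mu_0)=Q(\mu_0)$ and apply Lemma 1. ∎

### B. Shape of the Certificate

In the rest of this appendix, $\mu_0$ is as in Item 2, $\eta$ is its certificate, and $q_0=Q(\mu_0)>0$. We define $\nu$ and $\omega$ by
$$\nu=-i\eta'=e^{it}(1+\omega).$$

**Lemma 2.** *We have $\mu_0=\nu\rho$ for a nonnegative measure $\rho$, and*
$$\|\mu_0\|\le1.01,\quad|\eta-e^{it}|\le0.01,\quad|\omega|\le0.03,\quad|\eta''+\eta|\le0.105,\quad q_0\le1.005.\tag{8}$$
*The argument of $\nu$ increases strictly, by $2\pi$ over a period.*

*Proof.* Let $B=\|\mu_0\|$. Since $|\hat\mu_0(j)|\le B$ and $s\ge5$, the curve $\eta$ is $C^2$. Termwise estimates give
$$|\eta-e^{it}|\le2B\sigma_s,\quad|\omega|\le2B\sigma_4,\quad\max\{|\eta''+e^{it}|,|\eta''+\eta|\}\le2B\sigma_3,\quad q_0\le1+B^2\sigma_s.\tag{9}$$
With $B\le4$, we get $|\omega|<0.12$ and $|\eta''+e^{it}|<0.42$. Consequently, $e^{it}\cdot\nu/|\nu|>0.992$ and $\eta''\cdot\nu<0$.

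By (4), for $|\mu_0|$-almost every $t$, the function $\eta(\cdot)\cdot v(t)$ is maximal at $t$. Thus $\eta'\cdot v=0$ and $\eta''\cdot v\le0$ there, which forces $v=\nu/|\nu|$. It follows that $1=\langle e^{it},\mu_0\rangle\ge0.992B$, so that $B\le1.01$. Substitution in (9) gives (8).

Finally, $|\nu-e^{it}|\le0.03$ and $|\nu'-ie^{it}|\le0.105$. Hence $\nu$ winds once and $\nu\times\nu'>0$. ∎

### C. A Commutator Estimate

We introduce the real function $g=\mathrm{Im}\,\omega/(1+\mathrm{Re}\,\omega)$ and the polynomials
$$P_s(m)=\frac{(m+1)^s+(m-1)^s}2,\qquad R_s(m)=\frac{(m+1)^s-(m-1)^s}2.$$
The first is odd, and the second is even and positive. We omit the index $s$ when possible.

**Lemma 3.** *Let $\xi$ be a measure with $\hat\xi(0)=\hat\xi(1)=0$. Write $e^{-it}\xi=a+ib$ with real measures $a,b$, and set*
$$\tau=b-ga,\qquad\varphi_m=\frac{\hat a(m)}{P(m)},\qquad\Phi^2=\sum_{m\ne0}R(m)|\varphi_m|^2.$$
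*Then $Q(\xi)\le2\sqrt{0.15}\,\|\tau\|\,\Phi-\Phi^2/4$.*

*Proof.* **Step 1: Completing the square.** Put $\beta_m=i\hat b(m)$. The hypotheses give $\hat a(0)=\hat b(0)=0$ and $\hat a(1)=\beta_1$. For $m\ge2$, the frequencies $1\pm m$ contribute to $Q(\xi)$ the amount
$$\frac{|P\varphi_m+\beta_m|^2}{P+R}-\frac{|P\varphi_m-\beta_m|^2}{P-R}=4\,\mathrm{Re}(\bar\varphi_m\beta_m)-2R|\varphi_m|^2-\frac{2R|\beta_m-R\varphi_m|^2}{P^2-R^2},$$
where $P>R$ are evaluated at $m$. For $m=1$, we have $P=R$ and $\beta_1=R\varphi_1$. The frequency $2$ then contributes exactly $4\,\mathrm{Re}(\bar\varphi_1\beta_1)-2R|\varphi_1|^2$. By symmetry in $m$,
$$Q(\xi)\le2\,\mathrm{Re}\sum_{m\ne0}i\,\bar\varphi_m\hat b(m)-\Phi^2.$$
We substitute $b=ga+\tau$ and symmetrize the double sum, which converges absolutely because $\hat g\in\ell_1$ (see Step 2). This yields
$$Q(\xi)\le2\,\mathrm{Re}\sum_{m\ne0}i\,\bar\varphi_m\hat\tau(m)+\sum_{m,k\ne0}i\,\hat g(m-k)\big(P(k)-P(m)\big)\varphi_k\bar\varphi_m-\Phi^2.\tag{10}$$
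Since $R_s(m)\ge R_5(m)=5m^4+10m^2+1$, we have
$$\sum_{m\ne0}\frac1{R(m)}\le2\Big(\frac1{16}+\frac1{121}+\frac1{496}+\sum_{m\ge4}\frac1{5m^4}\Big)<0.15.$$
The first term of (10) is therefore at most $2\sqrt{0.15}\,\|\tau\|\Phi$. It remains to show that the matrix with entries
$$|\hat g(m-k)|\,\Theta_s(m,k),\qquad\Theta_s(m,k)=\frac{|P_s(m)-P_s(k)|}{\sqrt{R_s(m)R_s(k)}},\tag{11}$$
has norm at most $3/4$ on $\ell_2(\mathbb Z\setminus\{0\})$.

The function $g$ is $\pi$-periodic, so only even $l=m-k\ne0$ matter. The matrix is symmetric, and we assume $1\le|k|\le|m|$ when estimating an entry.

**Step 2: Reduction to $s=5$.** Define $\varepsilon(\pm2)=1/162$ and
$$\varepsilon(l)=\tfrac12\big((|l|-1)^{-4}+(|l|+1)^{-4}\big)\quad\text{for even }|l|\ge4,$$
with $\varepsilon(l)=0$ otherwise.

The coefficients of $\omega$ are supported on the even $l\notin\{0,-2\}$. For such $l$, we have $|\hat\omega(l)|\le1.01\,|l+1|^{-2\alpha}$ and $1+|l|\le|l+1|^2$. Hence the $l$th coefficients of $\mathrm{Re}\,\omega$ and $\mathrm{Im}\,\omega$ are bounded by $1.01\,\varepsilon(l)(1+|l|)^{2-\alpha}$. We expand $g$ as a geometric series and use the submultiplicativity of $1+|l|$ to get
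$$(1+|l|)^{\alpha-2}|\hat g(l)|\le\gamma(l),\qquad\gamma=\sum_{n\ge1}(1.01\,\varepsilon)^{*n}.\tag{12}$$

Next, $P(n+2)-P(n)=R(n)+R(n+2)$. Thus $|P(m)-P(k)|$ is a sum of values $R(n)$ with $|n|\le|m|$. The formula $R_s(n)=\frac s2\int_{n-1}^{n+1}x^{s-1}\mathrm dx$ gives
$$R_{s+2}(n)\le\tfrac75(|n|+1)^2R_s(n).$$
For $n\ne0$, the definition of $R_s$ gives $R_{s+2}(n)\ge(|n|+1)^2R_s(n)$. Since $|l|\ge2$, it follows that
$$\frac{\Theta_{s+2}(m,k)}{\Theta_s(m,k)}\le\frac75\,\frac{|m|+1}{|k|+1}\le\frac75\Big(1+\frac{|l|}2\Big)\le1+|l|.$$
Together with (12), this bounds the entry (11) by $\gamma(l)\Theta_5(m,k)$.

**Step 3: The kernel for $s=5$.** For $m\ne0$, we have $R_5(m)\ge5(m^2+\frac34)^2$. Expanding $P_5(m)=m^5+10m^3+5m$, we find that
$$\frac{P_5(m)-P_5(k)}l=5\big(m^2+\tfrac34\big)\big(k^2+\tfrac34\big)+X,$$
where
$$X=\big(l^2+\tfrac92\big)(m^2+3mk+k^2)+\tfrac74l^2+\tfrac{35}{16}.$$
If $mk>0$, put $F=1+3x+x^2$ with $x=k/m$, and note that $l^2\le m^2$. If $mk<0$, put $F=1$, and note that $3mk+k^2\le-2$. In both cases, $X\le F\,(l^2+6)(m^2+\frac34)$. Therefore
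$$\Theta_5(m,k)\le|l|+Z(l)\chi(m,k),\qquad Z(l)=|l|^3+6|l|,\qquad\chi=\frac F{5k^2+15/4}.\tag{13}$$

We extend $\chi$ by symmetry. For fixed $l$, each value $n$ of $\min\{|m|,|k|\}$ arises from two pairs of equal sign and at most two pairs of opposite sign. For the former, $x\le n/(n+2)$. Thus $F$ is at most $19/9$, $11/4$, $79/25$ for $n=1,2,3$, and at most $5$ in general. Hence
$$\sum_{m-k=l}\chi(m,k)^2\le2\Big(0.072+0.0152+0.0047+\frac{26}{25}\sum_{n\ge4}n^{-4}\Big)<\frac15.$$
We apply Young's inequality to the first term of (13) and the Hilbert–Schmidt bound to the second. The norm of (11) is then at most
$$\sum_l|l|\gamma(l)+\|Z\gamma\|_{\ell_2}/\sqrt5.\tag{14}$$

**Step 4: Evaluation.** We have $1.01\sum\varepsilon(l)=2.02\,\sigma_4<0.03$ and $1.01\sum|l|\varepsilon(l)=2.02\,\sigma_3<0.105$. Thus
$$\sum_l|l|\gamma(l)\le0.105\sum_{n\ge1}n(0.03)^{n-1}<0.112.$$

At $l=2,4,6$, the sequence $Z\varepsilon$ is below $0.124$, $0.614$, $0.255$, respectively. For even $l\ge8$, the quantity $lZ(l)\varepsilon(l)$ is a power series in $1/l$ with nonnegative coefficients. It is thus at most its value at $l=8$, which is below $1.28$. Since $\sum_{l=8,10,\dots}l^{-2}<0.071$, we obtain $\|Z\varepsilon\|_{\ell_2}<1.08$.

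Finally, $Z(l_1+\dots+l_n)\le n^2\sum_jZ(l_j)$, so Young's inequality gives
$$\|Z\gamma\|_{\ell_2}\le1.01\cdot1.08\sum_{n\ge1}n^3(0.03)^{n-1}<1.39.$$
Hence (14) is less than $0.112+0.622<3/4$. ∎

### D. Global Optimality

*Proof of Item 2.* We first claim that
$$h_W(v)^2\ge(\eta(t)\cdot v)^2+(\eta'(t)\cdot v)^2/1.22\quad\text{for all }t,v.\tag{15}$$
The argument is of Landau type. Let $|v|=1$, $f=\eta\cdot v$, and $h=h_W(v)$. Then $|f|\le h$, and (8) gives $h\ge0.99$.

By changing the sign of $v$ and reversing time if needed, we may assume that $f(t)\ge0$ and $f'(t)>0$, the case $f'(t)=0$ being trivial. Up to the next zero of $f'$, we have $(f^2+f'^2)'=2f'(f+f'')\ge-0.21f'$. Integration gives, at the point $t$,
$$f'^2\le h^2-f^2+0.21(h-f)\le(1+0.21/h)(h^2-f^2),$$
which proves (15).

Now let $\mu$ be any measure of zero mean. After a shift of its parameter, $\hat\mu(1)=\lambda\ge0$. Set $\xi=\mu-\lambda\mu_0$ and $Y=\langle\eta,\mu\rangle=\lambda q_0+\langle\eta,\xi\rangle$. Then
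$$Q(\mu)=\lambda^2q_0+2\lambda\langle\eta,\xi\rangle+Q(\xi)\le Y^2/q_0+Q(\xi).\tag{16}$$
Lemma 3 applies to $\xi$. Since $\eta'\cdot\mu_0=0$, we have the identity of real measures
$$\eta'\cdot\mu=\eta'\cdot\xi=\mathrm{Im}\big((1+\bar\omega)(a+ib)\big)=(1+\mathrm{Re}\,\omega)\tau.$$
We take square roots in (15), integrate against $|\mu|$, and use Minkowski's integral inequality. With (8), this gives
$$H(\mu)^2\ge Y^2+\frac{0.97^2}{1.22}\|\tau\|^2\ge Y^2+\frac34q_0\|\tau\|^2.$$
Combining this with (16) and Lemma 3, we conclude that
$$\frac{H(\mu)^2}{q_0}-Q(\mu)\ge\frac34\|\tau\|^2-2\sqrt{0.15}\,\|\tau\|\Phi+\frac14\Phi^2.$$
The right-hand side is positive definite because $0.15<3/16$. Thus $H(\mu)^2\ge q_0Q(\mu)$, with equality for $\mu_0$. Any case of equality has $\tau=0$ and $\Phi=0$. Then $a=b=0$, and $\mu=\lambda\mu_0$. ∎

## Appendix B: Proof of Theorem 2

Put $\Gamma(G)=\mathrm{per}_N(G)^2|G^\circ|/(4\pi^2)$.

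**The first equality.** Let $A(r)>0$, and let $G$ be the closed convex hull of the essential range of $r'$. Since $r'$ has zero mean and $r$ does not lie on a line, $0$ is interior to $G$. A closed path is at least as long as the boundary of its convex hull, so $\|r''\|_{\mathrm{TV}\text{-}N}\ge\mathrm{per}_N(G)$. Moreover,
$$\max_{w\in G^\perp}w\times r'\le1\quad\text{almost everywhere}.\tag{17}$$
Wulff's inequality then gives $A(r)\le\pi^2/|G^\circ|$. The ratio in (1) is therefore at least $\Gamma(G)$.

Conversely, given $G$, let $r$ traverse $\partial G^\perp$ with $r\times r'=|G^\circ|/\pi$. Since $r'$ is tangent to this boundary, $r\times r'=\max_{w\in G^\perp}w\times r'$, which is the gauge of $G$ at $r'$. Thus $r'$ moves monotonically once around the boundary of $(|G^\circ|/\pi)G$. The cost of $r$ is at most $|G^\circ|\,\mathrm{per}_N(G)/\pi$, and its area is $|G^\circ|$. Its ratio is thus at most $\Gamma(G)$. Since a ground state exists by Lemma 1, we get $c_1=\min\Gamma$.

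**Uniqueness.** The perimeter $\mathrm{per}_N(G)=2V(W,G)$, where $V$ is the mixed area, is linear in $h_G$. The area $|G^\circ|=\frac12\int h_G(e^{i\theta})^{-2}\mathrm d\theta$ is strictly convex in $h_G$. The minimizer is therefore unique up to dilation, as in [13]. Since $\Gamma(-G)=\Gamma(G)$, it is symmetric.

A ground state must achieve equality in Wulff's inequality and in (17). Once centered, it thus traverses the boundary of a dilate of $G^\perp$ with $r\times r'$ constant. It is consequently unique and convex, and it satisfies $r(t+\pi)=-r(t)$.

**The second equality.** Scale this ground state so that $H(\mu)=Q(\mu)=c_1/\pi$. By Lemma 1, $\mu$ is critical. Its certificate satisfies $\eta'=-r$ and $\eta'\times\eta''=c_1/\pi$. Hence $\eta$ bounds a strictly convex body $S_0\subseteq W$, and
$$\mathrm{ap}(S_0)^3=\Big(\int(\eta'\times\eta'')^{1/3}\mathrm dt\Big)^3=8\pi^2c_1.\tag{18}$$
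For any convex body $S\subseteq W$ with outer normal $n$, Hölder's inequality gives, as in [13],
$$\mathrm{ap}(S)^3\le\Big(\int_{\partial S}h_G(n)\Big)^2\int_{\partial S}\frac\kappa{h_G(n)^2}\le\big(2V(W,G)\big)^2\cdot2|G^\circ|=8\pi^2c_1.$$
Thus $S_0$ is the maximizer, which is unique by [11]. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For $\alpha=1$, everything except the knot count was shown in Appendix B. For $\alpha\ge2$, Proposition 1 and (2) give existence, uniqueness, and symmetry.

We now prove convexity for $\alpha\ge2$. By Lemma 2, the direction of $\mathrm D^{\alpha+1}r=i\nu\rho$ turns monotonically once. This measure does not take its values in a line, because $Q(\mu_0)>0$. Hence the closed path $\mathrm D^\alpha r$, with its jumps filled by segments, traverses the boundary of a convex body. By symmetry, the body is centered at $0$. So $\mathrm D^\alpha r$ does not vanish, and its own direction turns monotonically once. The same reasoning applies in turn to $\mathrm D^{\alpha-1}r,\dots,r$.

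Finally, suppose that the unit ball of $N$ has $K$ sides. Then so has $W$. For every $\alpha\ge1$, the certificate is a simple strictly convex curve in $W$, so it meets each side at most once. By (4), the support of $\mathrm Lr$ has at most $K$ points. ∎

*Proof of Corollary 1.* Let $W$ be the unit disk. For $\alpha\ge2$, the measure $e^{it}$ is normalized and critical, so Proposition 1 applies. For $\alpha=1$, the unique minimizer $G$ is rotation invariant and is thus a disk. In both cases, the ground state is $e^{it}$ and $c_\alpha=\pi$. Changing the period from $M$ to $2\pi$ multiplies the cost by $(M/2\pi)^\alpha$, and reversing time changes the sign of $A$. ∎

## Appendix D: Proof of Theorem 3

Corollary 1 and (2) give $c_\alpha(E)=|E|$. Hence $c_\alpha(W)\ge|E|$. In the next two steps, $W$ is not an ellipse.

**The first two inequalities.** Take $\mu$, $\eta$, and $S_0$ from Appendix B. If $S_0$ were an ellipse, its parametrization $\eta$ at constant affine speed would be a linear image of $e^{it}$. Then $\mu$ would have full support, and (4) would force $W=S_0$. Thus Blaschke's inequality is strict in (18), and $c_1<|S_0|\le|W|$. Since $\pi Q_5(\mu)=A(\eta)=|S_0|$, we also get
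$$c_2\le\pi H(\mu)^2/Q_5(\mu)=c_1^2/|S_0|<c_1.$$

**The inequalities for $\alpha\ge2$.** Let $\mu_0$ be as in Proposition 1. It suffices to show that $Q_{s+2}(\mu_0)>Q_s(\mu_0)$. All sums below run over odd $j\ge3$. Set
$$u_j=|\hat\mu_0(-j)|,\qquad U=\sum j^{-2\alpha}u_j,\qquad\theta=\|\mathrm{Im}(e^{-it}\mu_0)\|,$$
and note that $u_1=0$.

Comparing opposite frequencies of $e^{-it}\mu_0$ gives $|\hat\mu_0(j)|\le u_{j-2}+2\theta$. By Lemma 2,
$$\theta\le1.01\|\omega\|_\infty\le1.01\,(2U+2\sigma_4\theta),$$
so that $\theta\le2.1\,U$. With $d_j=j^{-s}-j^{-s-2}$, we have
$$\begin{aligned}Q_{s+2}(\mu_0)-Q_s(\mu_0)&=\sum d_j\big(u_j^2-|\hat\mu_0(j)|^2\big)\\&\ge\sum(d_j-d_{j+2})u_j^2-4\theta\sum d_{j+2}u_j-4\sigma_5\theta^2.\end{aligned}$$
Since $d_{j+2}\le j^{-2\alpha}/5$, the two subtracted terms total at most $2U^2$. Since $j^2d_j$ decreases,
$$d_j-d_{j+2}\ge d_j\frac{4j+4}{(j+2)^2}\ge j^{-s-1}.$$
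The Cauchy–Schwarz inequality gives $U^2\le\sigma_2\sum j^{-s-1}u_j^2$. Therefore
$$Q_{s+2}(\mu_0)-Q_s(\mu_0)\ge\tfrac12\sum j^{-s-1}u_j^2.$$
If this sum vanished, then $\theta=0$ and $\mu_0=e^{it}$. By (4), the transformed body would be a disk, which is excluded. This proves (6).

**The limit.** Let $\alpha\ge2$ and $x=3^{-s}\le1/243$, so that $\sigma_s\le1.12x$. In the coordinates of Proposition 1, (9) shows that $q_0\le1+1.15x$ and that $W$ contains the centered disk of radius $1-2.27x$. Hence
$$\frac{c_\alpha(W)}{|E|}\le\frac{1+1.15x}{(1-2.27x)^2}\le1+6x=1+2\cdot9^{-\alpha}.$$
Let $\mathbf T_\alpha$ map back to the original coordinates. The images of these disks are ellipses in $W$ whose areas tend to $|E|$. They converge to $E$ by compactness and John's theorem, and the maps $\mathbf T_\alpha$ are bounded. The ground state of area $c_\alpha(W)$ is $\mathbf T_\alpha\big(i^{-\alpha}e^{it}+O(3^{-\alpha})\big)$, so it converges to $\partial E$. ∎

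## Appendix E: Proof of Theorem 4

Here $W$ is the unit ball of $\ell_q$, with $1/p+1/q=1$. Let $d=|1/p-1/2|$. Put $W_0=W$ if $p<2$, and $W_0=2^de^{-i\pi/4}W$ if $p>2$. Then $h_{W_0}(i^k)=1$ for all $k$, and $W_0$ lies in the disk of radius $2^d$.

We interpolate $\ell_q$ between $\ell_2$ and either $\ell_\infty$ or $\ell_1$. In both cases, the squared gauge of $W_0$ at $e^{i\theta}$ is at most
$$\max\{\cos^2\theta,\sin^2\theta\}^{2d}\le\exp\big(-\tfrac d2\sin^22\theta\big).$$
Consequently,
$$|w|^2\le1+\tfrac d2\sin^2(2\arg w)\quad\Longrightarrow\quad w\in W_0.\tag{19}$$

Let $\mu_0=\frac\pi2\sum_{k=0}^3i^k\delta_{k\pi/2}$. Its Fourier coefficients equal $1$ for $j\equiv1\pmod4$ and vanish otherwise. It is thus odd and normalized, with $\|\mu_0\|=1$ and $Q(\mu_0)=\Lambda_\alpha$. For the body $\Lambda_\alpha W_0$, we also have $H(\mu_0)=\Lambda_\alpha$. The certificate is
$$\eta(t)=\sum_{k\in\mathbb Z}a_ke^{i(4k+1)t},\qquad a_k=(4k+1)^{-s}.$$

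**Case $\alpha\ge2$.** We have $\sum|a_k|\le1.005$. Since $|k|\le|4k+1|/3$, we also have $\sum k^2|a_k|\le\sigma_{s-2}/9\le1.41\cdot3^{-s}$. Using $|\sin nx|\le|n||\sin x|$, we get
$$\begin{aligned}|\eta|^2-\Lambda_\alpha^2&=-2\sum_{k,l}a_ka_l\sin^2\big(2(k-l)t\big)\\&\le4\sin^2(2t)\sum_k|a_k|\sum_kk^2|a_k|\le5.67\cdot3^{-s}\sin^22t.\end{aligned}$$
For odd $n$, we likewise have $|\cos nx|\le|n||\cos x|$. Hence $|\mathrm{Re}\,\eta|\ge(1-\sigma_4)|\cos t|$ and $|\mathrm{Im}\,\eta|\ge(1-\sigma_4)|\sin t|$. Because $|\eta|\le1.005$, this gives $|\sin(2\arg\eta)|\ge0.96\,|\sin2t|$. Since $\Lambda_\alpha\ge0.995$, we arrive at
$$|\eta/\Lambda_\alpha|^2\le1+\tfrac94\,9^{-\alpha}\sin^2(2\arg\eta).$$
If $2d\ge9^{1-\alpha}$, then (19) shows that $\mu_0$ is critical for $\Lambda_\alpha W_0$. It is optimal by Proposition 1.

**Case $\alpha=1$.** The hypothesis means that $p\in\{1,\infty\}$, so $W_0=[-1,1]^2$. For $|t|\le\pi/2$, we have $\mathrm{Re}\,\eta=\Lambda_1(1-4t^2/\pi^2)$. By symmetry, $\eta$ lies in $\Lambda_1W_0$.

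The curve $\eta'$ traverses a centered square at constant speed, so $\eta'\times\eta''=\Lambda_1$. Thus $\eta$ bounds a convex body with $\mathrm{ap}^3=8\pi^3\Lambda_1$. Theorem 2 gives $c_1(\Lambda_1W_0)\ge\pi\Lambda_1$, and $\mu_0$ attains this value.

In both cases, $c_\alpha(W_0)=\pi/\Lambda_\alpha$. Returning to $W$ through (2) gives (7), up to dilation and shift, together with the stated constant.

Finally, suppose that $0<2d\le9^{-\alpha}/4$. Since $\Lambda_\alpha<1-3^{-s}+5^{-s}$, comparison with the disk of radius $2^d$ gives
$$c_\alpha(W_0)\le\pi4^d\le\pi(1+9^{-\alpha}/4)<\pi/\Lambda_\alpha.$$
The right-hand side is the ratio of the four-knot curve, which is therefore not optimal. ∎

## References

[1] I. Lloréns Jover, T. Debarre, S. Aziznejad, and M. Unser, "Coupled splines for sparse curve fitting," arXiv:2202.01641, 2022.

[2] H. Busemann, "The isoperimetric problem in the Minkowski plane," *Amer. J. Math.*, vol. 69, pp. 863–871, 1947.

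[3] I. Fonseca and S. Müller, "A uniqueness proof for the Wulff theorem," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 119, pp. 125–136, 1991.

[4] S. Esedoḡlu and S. J. Osher, "Decomposition of images by the anisotropic Rudin–Osher–Fatemi model," *Comm. Pure Appl. Math.*, vol. 57, pp. 1609–1626, 2004.

[5] M. Benning and M. Burger, "Ground states and singular vectors of convex variational regularization methods," arXiv:1211.2057, 2012.

[6] A. Hurwitz, "Sur quelques applications géométriques des séries de Fourier," *Ann. Sci. École Norm. Sup. (3)*, vol. 19, 1902.

[7] K.-K. Kwong and H. Lee, "Higher order Wirtinger-type inequalities and sharp bounds for the isoperimetric deficit," *Proc. Amer. Math. Soc.*, vol. 149, pp. 4825–4840, 2021.

[8] X.-Q. Fan and K.-K. Kwong, "Higher order isoperimetric inequalities and rigidity for surfaces in $\mathbb R^n$," arXiv:2610.16221, 2026.

[9] V. Ferone, B. Kawohl, and C. Nitsch, "Generalized elastica problems under area constraint," arXiv:1606.01569, 2016.

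[10] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. Interscience, 1948, pp. 187–204.

[11] I. Bárány, "Affine perimeter and limit shape," *J. Reine Angew. Math.*, vol. 484, pp. 71–84, 1997.

[12] O. Giladi, H. Huang, C. Schütt, and E. M. Werner, "Constrained convex bodies with extremal affine surface areas," arXiv:1908.07897, 2019.

[13] C. M. Petty, "Geominimal surface area," *Geom. Dedicata*, vol. 3, pp. 77–97, 1974.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
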